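\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{mydef}{Definition}
\newtheorem*{problem}{Problem}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Undecidability of Quantitative Resilience\\ for Linear Systems with Drift Losing Several Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantitative resilience $r_q$ of a control system is the worst ratio of its minimal reach times before and after a loss of control authority over some actuators. A linear program gives $r_q$ for a driftless linear system losing one actuator. We study $\dot x=Ax+Bu+Cw$ with rational matrices of arbitrary dimension, inputs in unit cubes, and the origin as target. We prove that no algorithm decides whether $r_q\ge 1/2$. This holds with 32 lost actuators, for a drift made of single integrators, double integrators and one harmonic oscillator, whether the controller knows only the current undesirable input or also its future. Our second result concerns controllers that know the whole undesirable input, as in the original definition of resilience, and an unrestricted number of lost actuators. No algorithm then decides whether the origin remains reachable from every initial state, even when $A$ is diagonal with entries $-1$ and $-2$. In fact, no algorithm separates the malfunctions that cause a bounded delay from those that can keep the system from the origin forever.
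\end{abstract}

\section{Introduction}

A damaged or hijacked actuator may keep producing inputs that the controller can measure but cannot choose. Before deploying a critical system, one wants to know whether its mission survives such a \emph{loss of control authority}, and how much longer the mission may take.

Bouvier, Xu and Ornik \cite{BXO} introduced quantitative resilience to answer the second question. They reduced its computation to a linear program for driftless systems losing one actuator, and derived a test for resilience from the same program. They named drift and the loss of several actuators among the next steps. An exact method followed for generalized integrators \cite{BXO2}. For other linear systems, Bouvier and Ornik \cite{BO1,BO2} obtained bounds from Lyapunov theory. They explain that reach times can be computed numerically, but that $r_q$ involves all initial states at once.

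We show that this obstacle is not one of technique. Undecidability is known for switched linear systems \cite{BT}, and for reachability in discrete time when the controls form a finite union of affine subspaces \cite{FOPSW}. For continuous time and bounded inputs, Dantam and Pouly \cite{DP} proved that set reachability is at least as hard as a version of the continuous Skolem problem. Karimov, Kelmendi, Ouaknine and Worrell \cite{KKOW} proved it undecidable whether a discrete linear orbit starting in a given algebraic set meets a hyperplane a given number of times. Our systems have no switching, no state constraint and no nonlinear initial condition, and their input sets are cubes.

We make two main contributions. Both concern rational matrices of arbitrary dimension, with the origin as target. First, Theorem~\ref{thm:rq} shows that the exact inequality $r_q\ge1/2$ is undecidable for 32 lost actuators. In our instances each lost actuator has a working duplicate, and the system is still fully actuated after the undesirable inputs are cancelled. Knowing the future of these inputs makes no difference there. Second, Theorem~\ref{thm:res} shows that resilient stabilizability is undecidable for stable diagonal drifts. This result allows any number of lost actuators and lets the control depend on the whole undesirable input, as in \cite{BXO}. It implies that the worst ratio of reach times for distant initial states cannot be approximated at all. For polytopic targets, the same construction gives undecidability whatever the controller knows.

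Section~\ref{sec:prelim} states the problem. Section~\ref{sec:dioph} encodes Diophantine equations in linear trajectories, and Section~\ref{sec:rq} applies this encoding to quantitative resilience. Section~\ref{sec:res} treats resilient stabilizability. Its main ingredient is a clock that the undesirable input is forced to run exactly, which is built in Appendix~\ref{apx}.

\medskip
\emph{Notation:} We write $x_+=\max(x,0)$ and $\mathrm{i}=\sqrt{-1}$. The Euclidean norm is $\|\cdot\|$. For a matrix $G$ we put $h_G(y):=\|G^\top y\|_1$. Every sum of absolute values of rational linear forms is such a function, with one column of $G$ per form. Since $2\max(|a|,|b|)=|a+b|+|a-b|$, the maximum of two absolute values uses two columns. All inputs are measurable.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

After a loss of control authority over $p$ of its $m+p$ actuators, a linear system follows
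\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+Cw,\qquad x(0)=x_0\in\R^n,\quad u(t)\in[-1,1]^m,\quad w(t)\in[-1,1]^p,
\end{equation}
where $u$ is the control and $w$ is the undesirable input.

\begin{mydef}
The \emph{nominal reach time}, the \emph{malfunctioning reach time} and the \emph{quantitative resilience} are
\[
T_N^*(x_0):=\inf_{u,w}\{T\ge0:x(T)=0\},\qquad
T_M^*(x_0):=\sup_w\,\inf_u\{T\ge0:x(T)=0\},
\]
and $r_q:=\inf_{x_0\ne0}T_N^*(x_0)/T_M^*(x_0)$. The ratio is $0$ when $T_M^*(x_0)=\infty$.
\end{mydef}

\begin{mydef}
System \eqref{eq:sys} is \emph{resiliently stabilizable} if for every $x_0$ and every $w$ there are $u$ and $T$ with $x(T)=0$.
\end{mydef}

For $A=0$ these are the definitions of \cite{BXO}. The first one is also used in \cite{BO1,BO2}. In the second one we keep the quantifiers of \cite{BXO}, so $u$ may depend on all of $w$. The rank criterion of \cite{BO2} concerns a different notion, in which $u$ must be causal.

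We call $y(t)=e^{-A^\top t}y(0)$ an \emph{adjoint trajectory}. Let $R_G(T)$ be the set of states that $\dot x=Ax+Gu$ can steer to $0$ in time $T$, with $u$ in the unit cube. It is compact and convex, and its support function at $y(0)$ is $\int_0^Th_G(y(t))\,dt$. The first part of the next result is a simple case of H\'ajek's duality \cite{Hajek}.

\begin{prop}\label{prop:matched}
Let $B=[C\ D]$ with $\operatorname{rank}D=n$, and let the spectrum of $A$ lie on the imaginary axis. Then $T_M^*(x_0)=\min\{T:x_0\in R_D(T)\}<\infty$. This time is achieved by a control $u(t)=(-w(t),u_D(t))$ with $u_D$ independent of $w$. Moreover, $r_q\ge1/2$ if and only if
\begin{equation}\label{eq:Delta}
\Delta(T,y):=\int_0^Th_D(y(t))\,dt-\int_{-T}^02h_C(y(t))\,dt\ \ge\ 0
\end{equation}
for all $T>0$ and all adjoint trajectories $y$.
\end{prop}

\begin{proof}
For $y(0)\neq0$ the integral of $h_D(y)$ over $[0,\infty)$ diverges, so the increasing convex sets $R_D(T)$ cover $\R^n$. If $x_0\in R_D(T)$, a control of the stated form reaches $0$ at time $T$.

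If $x_0\notin R_D(T)$, take $y$ with $\langle y(0),x_0\rangle>\int_0^Th_D(y)$ and let $w=\operatorname{sign}(C^\top y)$. For any $u$,
\[
\tfrac{d}{dt}\langle y,x\rangle=\langle y,Bu+Cw\rangle\ge-h_D(y).
\]
Thus $\langle y,x\rangle>0$ on $[0,T]$, which proves the formula for $T_M^*$.

Therefore $r_q\ge1/2$ if and only if $R_{[B\ C]}(T)\subset R_D(2T)$ for all $T$. In terms of support functions this reads $\int_0^T(h_D+2h_C)(y)\le\int_0^{2T}h_D(y)$. Shifting time by $T$ gives \eqref{eq:Delta}.
\end{proof}

\begin{problem}
Given rational $A$, $B$ and $C$, decide whether $r_q\geq 1/2$, and decide whether \eqref{eq:sys} is resiliently stabilizable.
\end{problem}

\section{Diophantine Equations and Linear Trajectories}\label{sec:dioph}

No algorithm decides whether a polynomial $P\in\Z[X_1,\dots,X_k]$ has an integer zero \cite{Mat}, even for $k=11$ \cite{Sun}. As in \cite{KKOW}, we represent the unknowns by times at which a linear trajectory meets given hyperplanes. An oscillator enforces integrality, an idea going back to Richardson \cite{Rich}. What we need in addition is the uniform gap in (b).

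\begin{prop}\label{prop:tests}
From $P$ one can compute an integer matrix $M$ with $M^2(M^2+I)=0$, a coordinate $\zeta$ that is constant along the solutions of $\dot z=Mz$, and integer linear forms $\ell_{ij}$, for $0\le i\le k+2$ and $1\le j\le J$, with the following properties.
\begin{itemize}
\item[(a)] If $P$ has an integer zero, there are a solution $z$ with $\zeta=1$ and times $a_0,\dots,a_{k+2}$ such that $\ell_{ij}(z(a_i))=0$ for all $i,j$.
\item[(b)] Otherwise, $\max_{i,j}|\ell_{ij}(z(a_i))|\ge1440J|\zeta|$ for every solution $z$ and all real $a_0,\dots,a_{k+2}$.
\end{itemize}
\end{prop}

\begin{proof}
For $b\in\R^{k+2}$ define the integer polynomial
\[
F(b):=\Big(b_{k+1}^{\deg P}\,P\big(\tfrac{b_1}{b_{k+1}},\dots,\tfrac{b_k}{b_{k+1}}\big)\Big)^2+\big((b_{k+1}-6)^2+b_{k+2}^2-1\big)^2,
\]
and let $r:=\deg F$. On $\Lambda:=(2\pi\Z)^{k+1}\times\R$ the second square exceeds $1$ unless $b_{k+1}=2\pi$. Hence $F$ vanishes somewhere on $\Lambda$ if $P$ has an integer zero, and $F\ge1$ on $\Lambda$ otherwise. In the latter case, comparing $b$ with a nearest point of $\Lambda$ gives
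\begin{equation}\label{eq:F}
1\le F(b)+c_P(1+\|b\|)^r\sum_{i=1}^{k+1}|e^{\mathrm{i}b_i}-1|\qquad\text{for all }b\in\R^{k+2}.
\end{equation}
Here and below, $c_P$ denotes constants that can be computed from $P$.

Put $b_i:=a_i-a_0$. By \emph{testing} a form at $a_i$ we mean including it among the $\ell_{ij}$. Let $\delta:=\max_{i,j}|\ell_{ij}(z(a_i))|$.

We first explain how to multiply a conserved linear form $\omega$ by an integer polynomial $G(b)=\sum G_\alpha b^\alpha$ of degree $d$. Put $\omega_0:=\omega$. Add constant coordinates $\omega_\alpha$ for $1\le|\alpha|\le d$, and coordinates $f_\alpha$ with $\dot f_\alpha=\omega_\alpha$ for $|\alpha|<d$. Test $f_\alpha$ at $a_0$, and test $f_\alpha-\omega_{\alpha+e_i}$ at $a_i$ for $i\ge1$, where $e_i$ is the $i$th unit multi-index. Then $|\omega_{\alpha+e_i}-b_i\omega_\alpha|\le2\delta$. By induction, the conserved form $G[\omega]:=\sum G_\alpha\omega_\alpha$ satisfies
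\begin{equation}\label{eq:mult}
|G[\omega]-G(b)\,\omega|\le c_P(1+\|b\|)^d\delta
\end{equation}
for the two polynomials $G$ used below. These tests vanish for $\omega_\alpha=b^\alpha\omega$ and $f_\alpha=(t-a_0)\omega_\alpha$.

Start from a constant coordinate $\zeta$ and form $Z:=W[\zeta]$, with $W(b)=(1+\|b\|^2)^r$. With new coordinates form $F[Z]$, and test it at $a_0$. Finally add a complex coordinate $o$ with $\dot o=\mathrm{i}o$, and test the real and imaginary parts of $o-Z$ at $a_0,\dots,a_{k+1}$. Pad the lists of tests with zero forms to a common length $J$.

If $b\in\Lambda$ is a zero of $F$, all tests can be made to vanish with $\zeta=1$, which proves (a). If $P$ has no integer zero, the last tests give $|Z||e^{\mathrm{i}b_i}-1|\le4\delta$ for $i\le k+1$. Multiplying \eqref{eq:F} by $|Z|$ and using \eqref{eq:mult} gives $|Z|\le c_P(1+\|b\|)^r\delta$. By \eqref{eq:mult} again, $W(b)|\zeta|\le c_P(1+\|b\|)^{2r}\delta$, so $|\zeta|\le c_P\delta$. Multiplying all tests by a large integer gives (b).
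\end{proof}

\section{Quantitative Resilience}\label{sec:rq}

We will make the two integrals in \eqref{eq:Delta} cancel along a family of adjoint trajectories in which the times $a_i$ move freely. The sign of $\Delta$ is then decided by the tests of Proposition~\ref{prop:tests}. The next lemma controls departures from this family.

Let $H(x):=x^2$ for $|x|\le1$ and $H(x):=2|x|-1$ otherwise. Let
\[
G_v(x):=\int_0^2\max(|s-x|,|v|)\,ds.
\]
For real $c$ and $\delta$ put
\begin{equation}\label{eq:XYS}
X:=c-\delta,\quad X':=c+\delta,\quad Y:=\tfrac32c-\delta,\quad S:=5G_0(X)+4G_0(Y)-2G_0(-Y).
\end{equation}

\begin{lemma}\label{lem:H}
The following statements hold.
\begin{itemize}
\item[(i)] $1+H(v)\le G_v(x)\le1+H(v)+H(x-1)$, with equality on the right when $v=0$.
\item[(ii)] $S\ge5H(X-1)+H(2Y-3)$, and $S=0$ when $c=1$ and $\delta=0$.
\item[(iii)] $H(X'-1)\le14S$ and $|c|\le\frac52+S$.
\end{itemize}
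\end{lemma}

\begin{proof}
(i) The function $G_v$ is convex and symmetric about $1$, and $G_v(1)=1+H(v)$. Its derivative is $\max(|x|,|v|)-\max(|2-x|,|v|)$. The absolute value of this derivative is at most $\big||x|-|2-x|\big|=|H'(x-1)|$, with equality for $v=0$.

(ii) By (i), $S-5H(X-1)=7+4H(Y-1)-2H(Y+1)$. This equals $(2Y-3)^2$ for $0\le Y\le2$, equals $4Y-7$ for $Y\ge2$, and is at least $9-4Y$ for $Y\le0$. In each case it is at least $H(2Y-3)$.

(iii) We have $X'-1=2(2Y-3)-5(X-1)$. Since $H$ is even and convex and $H(7x)\le49H(x)$, we get $H(X'-1)\le14H(2Y-3)+35H(X-1)\le14S$. The last bound follows from $c-1=(2Y-3)-2(X-1)$ and $2|x|\le1+H(x)$.
\end{proof}

\begin{theorem}\label{thm:rq}
From $P\in\Z[X_1,\dots,X_k]$ one can compute a rational system \eqref{eq:sys} with
\[
A^2(A^2+I)=0,\qquad B=[C\ D],\qquad \operatorname{rank}D=n,\qquad p=2k+10,
\]
such that $r_q<1/2$ if $P$ has an integer zero and $r_q=1/2$ otherwise. Hence no algorithm decides whether $r_q\ge1/2$ for systems of this form with $p=32$ and arbitrary $n$ and $m$.
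\end{theorem}

\begin{proof}
The adjoint state is $y=(\kappa,\tau,c,v_0,\dots,v_{k+2},z)$. Here $\dot\tau=\kappa$, the vector $z$ follows $\dot z=Mz$ as in Proposition~\ref{prop:tests}, and the other coordinates are constant. This defines $-A^\top$. Let $\Omega$ be the set of all coordinates other than $\tau$ and $c$, and let $K:=14(k+4)+126$. Define $D$ and $C$ by
\begin{align*}
h_D&:=K\big(5|\tau-c|+|4\tau-6c|\big)+K\sum_{\omega\in\Omega}\max(4|\omega|,|c|)+|\tau-c|\\
&\qquad+\frac12\sum_i\Big(|\tau-c+v_i|+\frac1J\sum_j\max\big(|\tau-c-v_i|,|\ell_{ij}(z)|\big)\Big),\\
2h_C&:=K|2\tau-3c|+K\,\#\Omega\,|c|+\max(|\tau+c|,|\zeta|)+\sum_i\max(|\tau+c|,|v_i|).
\end{align*}
Then $C$ has $4+2(k+3)$ columns. Since $h_D$ vanishes only at $0$, we have $\operatorname{rank}D=n$, and Proposition~\ref{prop:matched} applies.

The function $\Delta(T,\cdot)$ is continuous and absolutely homogeneous, so it suffices to study its sign when $\kappa=2/T$. Use the time variable $s=2t/T$. Then $\tau=s+\delta$ for a constant $\delta$. In the notation \eqref{eq:XYS}, substituting $s\mapsto-s$ in the second integral of \eqref{eq:Delta} gives
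\begin{equation}\label{eq:split}
\tfrac2T\Delta=KS+K\Pi+\Xi+\big(G_0(X)-G_\zeta(X')\big)+\sum_i\big(G_{v_i}(X)-G_{v_i}(X')\big),
\end{equation}
where
\[
\Pi:=\sum_{\omega\in\Omega}\int_0^2(4|\omega|-|c|)_+\,ds,\qquad
\Xi:=\frac1{2J}\sum_{i,j}\int_0^2\big(|\ell_{ij}(z)|-|s-X-v_i|\big)_+\,ds.
\]

\emph{Assume that $P$ has an integer zero.} Take the solution and the times $a_i$ of Proposition~\ref{prop:tests}(a). Choose $T\ge8\max(1,|a_0|,\dots,|a_{k+2}|)$, and set $c=1$, $\delta=0$ and $v_i=2a_i/T$. Let $z$ be that solution delayed by $T/2$ and multiplied by a small positive number.

The smooth function $\ell_{ij}(z)$ vanishes at $s=1+v_i$. For a small enough multiplier it is therefore bounded in absolute value by $|s-1-v_i|$ on $[0,2]$, and all coordinates in $\Omega$ are bounded by $1/4$ there. Thus $S=\Pi=\Xi=0$ and $X=X'=1$. Now \eqref{eq:split} equals $-H(\zeta)<0$, so $r_q<1/2$.

\emph{Assume that $P$ has no integer zero.} By \eqref{eq:split} and Lemma~\ref{lem:H},
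\begin{equation}\label{eq:lower}
\tfrac2T\Delta\ \ge\ 126(S+\Pi)+\Xi-H(\zeta).
\end{equation}
We show that the right-hand side is nonnegative.

If $S+\Pi\ge1/100$, then $\zeta\in\Omega$ and Lemma~\ref{lem:H}(iii) give
\[
H(\zeta)\le2|\zeta|\le\tfrac12|c|+\tfrac14\Pi\le\tfrac54+S+\Pi\le126(S+\Pi).
\]

If $S+\Pi<1/100$, then $|X-1|<1/20$ and $|2Y-3|<1/10$. Hence $|c|<6/5$ and $|v_i|<1/3$, so all the points $X+v_i$ lie in $[1/2,3/2]$. Apply Proposition~\ref{prop:tests}(b) at the corresponding times. For some $i,j$, the function $\ell(s):=\ell_{ij}(z)$ satisfies $|\ell(s_0)|\ge1440J|\zeta|$ at $s_0:=X+v_i$.

This function is a linear combination of $1$, $s$, $\cos(Ts/2)$ and $\sin(Ts/2)$. If $E$ is the shift by $r$, then $(E-1)^2(E^2-2\cos(Tr/2)E+1)$ annihilates $\ell$. This polynomial in $E$ has constant term $1$, and the absolute values of its other coefficients sum to at most $15$. So $|\ell(s_0+lr)|\ge96J|\zeta|$ for some $l\in\{1,2,3,4\}$. With $f(s):=(|\ell(s)|-|s-s_0|)_+$ we obtain, for $r\ge0$,
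\[
\sum_{l=1}^4f(s_0+lr)\ \ge\ (96J|\zeta|-4r)_+\ \ge\ 96J\,(|\zeta|-8r)_+.
\]
Integrating over $r\in[0,1/8]$ gives $3\int_0^2f\ge6JH(\zeta)$. Hence $\Xi\ge H(\zeta)$.

In both cases $\Delta\ge0$, so $r_q\ge1/2$. Finally, $\Delta=0$ for $T=8$, $c=1$, $\delta=0$, $v_i=0$ and $z=0$. Thus $R_{[B\ C]}(8)$ and $R_D(16)$ have the same support value in some direction. Since $h_D>0$ along nonzero adjoint trajectories, a point of the first set attaining this value has $T_M^*\ge16$. Therefore $r_q=1/2$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:matched}, these systems are resiliently stabilizable, and their $r_q$ is unchanged if the controller only reads the current value of $w$. The oscillator cannot be dispensed with. For nilpotent $A$, adjoint trajectories are polynomials and $\Delta$ is semialgebraic, so Tarski's algorithm decides \eqref{eq:Delta}.
\end{remark}

\section{Resilient Stabilizability}\label{sec:res}

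We now build systems in which the undesirable input can keep the state from the origin only by carrying out an infinite computation.

We use the following consequence of Hooper's theorem \cite{Hooper}, in the form given by Kari \cite{Kari}; see also \cite{BBKPT}. Consider finitely many disjoint closed unit squares with integer corners in $\R^2$, and a map from their union to $\R^2$ that is rational and affine on each square. No algorithm decides whether this map can be iterated forever from some point.

\begin{mydef}
A \emph{clause} is a finite nonempty set of rational affine functions. It \emph{holds} at a point if one of these functions is nonnegative there. A \emph{run} of a periodic sequence of clauses $(\mathcal C_j)_{j\in\Z}$ on $\R^8$ is a sequence $(\xi_j)_{j\in\Z}$ in $[-1,1]^8$ such that, for all $j$, $\mathcal C_j$ holds at $\xi_j$ and $\|\xi_{j+1}-\frac14\xi_j\|_\infty\le\frac34$.
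\end{mydef}

\begin{prop}\label{prop:run}
No algorithm decides whether a periodic sequence of clauses has a run.
\end{prop}

\begin{proof}
Rescale the graph $\Gamma$ of a map as above so that $\Gamma\subset[-\frac14,\frac14]^4$. By compactness, the map has an infinite orbit if and only if it has an orbit indexed by $\Z$. The set $\Gamma$ is a finite union of rational polytopes. By distributivity, membership in $\Gamma$ is a conjunction of $L-2$ clauses for some $L\ge3$.

Write the first four coordinates of $\xi_j$ as $(d_j+s_j,\,d_j-s_j)$ with $d_j,s_j\in\R^2$. The constraint on a step is, componentwise,
\[
|d_{j+1}-\tfrac14d_j|+|s_{j+1}-\tfrac14s_j|\le\tfrac34.
\]
We use period $2L$. Require the sum of the two components of $d_j$ to be at most $0$ for $j\equiv0$, and at least $2(1-4^{1-2L})$ for $j\equiv2L-1$. Each step in between must then spend its whole allowance on $d$. So $4^js_j=s_0$ for $0\le j<2L$, and likewise in every period. These coordinates thus store one point per period. Any sequence of points of $[-\frac14,\frac14]^2$ can be stored: take $d_j=(1-4^{-j})(1,1)$ within a period, and note that the step into the next period costs at most $\frac14+\frac14+\frac1{16}$.

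Treat the last four coordinates in the same way, shifted by $L$. Four residues modulo $2L$ have now been used. At the residues $1,\dots,L-2$, impose the clauses saying that the first stored point is the image of the second. At $L+1,\dots,2L-2$, impose that the second is the image of the first. A run exists exactly when there is an orbit indexed by $\Z$.
\end{proof}

The \emph{filters} of a bounded input $v$ defined on $\R$ are
\[
\mu(t):=\int_0^\infty e^{-r}v(t-r)\,dr,\qquad \nu(t):=\int_0^\infty2e^{-2r}v(t-r)\,dr.
\]
They satisfy $\dot\mu=v-\mu$ and $\dot\nu=2(v-\nu)$. The sequences in $[-1,1]^8$ obeying the step constraint of a run are exactly the samples, at spacing $\ln2$, of the filter $\nu$ of inputs with values in $[-1,1]^8$.

For a scalar input with values in $[0,1]$ and for $x\in(0,1]$, direct integration gives
\begin{equation}\label{eq:q}
q_x(t):=\nu(t)-2x\mu(t)+x^2=\int_0^\infty2e^{-r}\,|e^{-r}-x|\;\big|v(t-r)-\mathbf 1_{\{e^{-r}<x\}}\big|\,dr.
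\end{equation}
Taking $x=\mu(t)$ shows that $\nu\ge\mu^2$, with strict inequality unless the past of $v$ takes the values $0$ and $1$ almost everywhere. In particular $q_x\ge(\mu-x)^2$.

\begin{lemma}\label{lem:lens}
Let $\mathcal L_T$ be the set reachable from $0$ in time $T$ by $\dot a=-a+u$, $\dot b=-2b+2u$ with $|u|\le1$. Let $\mathcal L:=\{(a,b):2|b-a|<1-a^2\}$. Then $\mathcal L_T\subset\mathcal L$, and every compact subset of $\mathcal L$ lies in $\mathcal L_T$ for all large $T$.
\end{lemma}

\begin{proof}
Extend $u$ by $0$ to negative times. The strict inequalities $\nu>\mu^2$ for the two inputs $(1\pm u)/2$ say that $(a,b)\in\mathcal L$. The sets $\mathcal L_T$ are convex and increasing. By \eqref{eq:q}, bang-bang controls with one switch approach every point of the two boundary arcs of $\mathcal L$ as $T\to\infty$. So the union of the $\mathcal L_T$ is a dense convex subset of the open convex set $\mathcal L$, and hence equals $\mathcal L$. Finally, a compact subset of $\mathcal L$ lies in the convex hull of finitely many points of $\mathcal L$.
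\end{proof}

\begin{mydef}
A \emph{guard} is a rational affine function $V=\theta+\alpha^\top\mu+\beta^\top\nu$ of the filters of a vector input, together with a rational number $\bar a$. For $\varepsilon\geq 0$ we put $V^\varepsilon:=V+\varepsilon(\alpha^\top\mu-\bar a)^2$.
\end{mydef}

A run must satisfy different clauses at exact times. The next result enforces this with one time-independent requirement, namely that some guard be nonnegative. Its proof is in Appendix~\ref{apx}.

\begin{prop}\label{prop:clock}
From a periodic sequence of clauses one can compute an integer $N$ and finitely many guards on $N$ \emph{clock} inputs and $8$ \emph{data} inputs, all with values in $[-1,1]$. The vectors $\alpha$ vanish on the data inputs. There is a periodic clock input $w^*$, whose filters at time $0$ are computable rationals, such that the following hold.
\begin{itemize}
\item[(a)] If a run exists, then for $w^*$ and some data input, at every $t\in\R$ some guard has $V\ge0$.
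\item[(b)] Let $0\le\varepsilon\le2^{-N}$. If for some input, at every $t\in\R$ some guard has $V^\varepsilon\ge0$, then a run exists.
\end{itemize}
\end{prop}

\begin{theorem}\label{thm:res}
From a periodic sequence of clauses one can compute a rational system \eqref{eq:sys} and a rational state $x_0^*$, with $A$ diagonal with entries in $\{-1,-2\}$ and $(A,B)$ controllable, such that the following hold.
\begin{itemize}
\item[(a)] If there is no run, there is a constant $T_0$ with $T_M^*(x_0)\le T_N^*(x_0)+T_0<\infty$ for all $x_0$.
\item[(b)] If there is a run, there is an undesirable input under which no control ever brings $x_0^*$ to the origin. The same holds for an unbounded set of initial states.
\end{itemize}
Hence, with $n$, $m$ and $p$ arbitrary, no algorithm decides whether such a system is resiliently stabilizable in the sense of Section~\ref{sec:prelim}, or whether $T_M^*(x_0^*)$ is finite.
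\end{theorem}

\begin{proof}
The undesirable inputs are those of Proposition~\ref{prop:clock} and one more input $w_0$, on which the guards do not depend. For a small rational $\varepsilon\in(0,2^{-N}]$ and for each guard, put
\[
\chi:=1-2\varepsilon\bar a,\qquad \gamma:=4\varepsilon/\chi^2,\qquad \vartheta:=1+\gamma(\theta+\varepsilon\bar a^2).
\]
Choose $\varepsilon$ so small that for every guard $\chi>0$, $\vartheta\ge1/2$, and $|\gamma V^\varepsilon|\le1/4$ whenever all filters lie in $[-1,1]$. Each guard contributes a planar block with its own scalar control:
\[
\dot a=-a+u-\tfrac{2\varepsilon}{\chi}\alpha^\top w,\qquad \dot b=-2b+2u+\vartheta w_0+\gamma\beta^\top w.
\]
Each block is controllable by $u$. Given $x_0$ and $w$, call the solution with $u=0$ the \emph{free response}. Since $\mathcal L_T$ is symmetric, the origin can be reached at time $T$ if and only if every block of the free response lies in $\mathcal L_T$ at that time.

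For $w$ defined on all of $\R$, the bounded free response of a block is
\begin{equation}\label{eq:ab}
a=-\tfrac{2\varepsilon}{\chi}\alpha^\top\mu,\qquad b=\tfrac12\big(\vartheta\nu_0+\gamma\beta^\top\nu\big),
\end{equation}
where $\nu_0$ is the second filter of $w_0$. Expanding the square in $V^\varepsilon$ gives
\begin{equation}\label{eq:Psi}
\Psi(a,b):=a^2-2a+2b-1=\gamma V^\varepsilon-\vartheta(1-\nu_0).
\end{equation}
So $\Psi(a,b)\ge0$ implies $V^\varepsilon\ge0$ and $\nu_0\ge1/2$. Also, $(a,b)\notin\mathcal L$ if and only if $\Psi(a,b)\ge0$ or $\Psi(-a,-b)\ge0$.

(a) We first show that $T_M^*$ is bounded on bounded sets. Otherwise there are a bounded sequence of initial states and inputs $w^l$ under which the origin cannot be reached during $[0,2l]$. Extend each $w^l$ by zero. A subsequence of the shifts $w^l(l+\cdot)$ converges weakly-$*$ to an admissible input $w$ on $\R$. For each $t$, the free responses at time $l+t$ converge to \eqref{eq:ab} at time $t$. By Lemma~\ref{lem:lens}, at every time some block of \eqref{eq:ab} lies outside $\mathcal L$.

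Replacing $w$ by $-w$ negates \eqref{eq:ab}, so $|\nu_0|\ge1/2$ at all times. By continuity $\nu_0$ has constant sign, and we may assume it is positive. The alternative $\Psi(-a,-b)\ge0$ is then excluded. Thus at every time some guard has $V^\varepsilon\ge0$. Proposition~\ref{prop:clock}(b) gives a run, a contradiction.

Now take any $x_0$ and let $T:=T_N^*(x_0)\le T_M^*(x_0)<\infty$. The vector $-e^{AT}x_0$ is reachable from $0$ by the nominal system. Since $A$ is stable, it lies in a fixed bounded set. So for every $w$ the free response at time $T$ lies in a fixed bounded set, on which $T_M^*$ is at most some $T_0$. This proves (a).

(b) Let $w_0\equiv1$ and take the other inputs from Proposition~\ref{prop:clock}(a). By \eqref{eq:Psi}, at every time some block of \eqref{eq:ab} has $\Psi\ge0$. In each block of $x_0^*$, give $a$ its value in \eqref{eq:ab} at time $0$. This value is rational and depends only on $w^*$. Give $b$ any rational value at least $\frac12(\vartheta+\gamma\|\beta\|_1)$. These choices do not require knowing a run, and $b$ may be arbitrarily large.

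The free response from $x_0^*$ has the same $a$ as \eqref{eq:ab}, and a value of $b$ that is at least as large. Since $\Psi$ increases with $b$, at every time some block lies outside $\mathcal L$. By Lemma~\ref{lem:lens}, the origin is never reachable.

The last assertion follows from Proposition~\ref{prop:run}.
\end{proof}

\begin{cor}\label{cor:far}
For the systems constructed in Theorem~\ref{thm:res}, $\liminf_{\|x_0\|\to\infty}T_N^*(x_0)/T_M^*(x_0)$ equals $0$ or $1$, and no algorithm determines which.
\end{cor}

\begin{proof}
We have $T_N^*\le T_M^*$, and $T_N^*(x_0)\to\infty$ as $\|x_0\|\to\infty$. So the value is $1$ in case (a) and $0$ in case (b).
\end{proof}

For polytopic targets, the information available to the controller plays no role.

\begin{cor}\label{cor:poly}
Given a rational system \eqref{eq:sys}, a rational initial state and a rational convex polytope, no algorithm decides whether the polytope can be reached under every undesirable input. This holds with $B=0$ and $A$ diagonal with entries in $\{-1,-2\}$.
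\end{cor}

\begin{proof}
Take as state the filters $(\mu,\nu)$ of Proposition~\ref{prop:clock} and a scalar $\psi$ with $\dot\psi=-2\psi$. Start the clock filters at their values under $w^*$, the data filters at $0$, and $\psi$ above $\|\beta\|_1$ for all guards. The target is the set where $V+\psi\le0$ for all guards, intersected with a cube containing all trajectories.

If a run exists, the input of Proposition~\ref{prop:clock}(a) avoids the target, because the error in the initial data filters changes $V$ by less than $\psi$. Conversely, if some input avoids the target forever, a weak-$*$ limit of its shifts satisfies the hypothesis of Proposition~\ref{prop:clock}(b) with $\varepsilon=0$.
\end{proof}

\section{Conclusion and Future Work}

The exact tests of \cite{BXO} cannot be extended to all linear systems losing several actuators. Comparing $r_q$ with $1/2$ is undecidable, even when every undesirable input can be cancelled as it occurs. For a controller that knows the whole undesirable input, the finiteness of the malfunctioning reach time is undecidable too.

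Three questions are left open here. The first is the loss of a single actuator in the presence of drift. The second is the approximation of $r_q$ to a prescribed accuracy, which Theorem~\ref{thm:rq} does not exclude and which differs from the question settled in Corollary~\ref{cor:far}. The third is resilience with respect to all targets, since Theorem~\ref{thm:res} uses a stable drift and only concerns the origin.

\appendix
\section{Proof of Proposition~\ref{prop:clock}}\label{apx}

The clock is a ring of inputs that are switched off one after another. Some guards force this pattern approximately. Others compare consecutive inputs from both sides and make the pattern exact.

Index the clock inputs by the integers modulo $N$. In this appendix $\mu_i$, $\nu_i$ and $q_{i,x}$ refer to the input $v_i:=(1+w_i)/2\in[0,1]$, and $\xi$ is the filter $\nu$ of the data inputs. All of these are affine in the filters of $w$. Scale each function in the clauses so that the absolute values of its coefficients sum to at most $1$.

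The constants implied by $O(\cdot)$ are absolute. Fix a small rational $\rho>0$, and then a rational $\eta>0$ that is small in terms of $\rho$. Let $N$ be an even multiple of the period of the clauses, so large that
\[
\lambda:=N^22^{-N/4}
\]
is small in terms of $\rho$ and $\eta$. The numbers $\rho$, $\eta$ and the lower bound on $N$ do not depend on the clauses. Note that $\varepsilon N^2\le\lambda$.

\medskip
\emph{The nominal clock.} Let $h:=\ln2$. \emph{Stage} $j$ is the interval $[jh,(j+1)h)$. It contains three \emph{gates}
\[
g_{j,k}:=jh+\ln\tfrac{5+k}{4},\qquad k=0,1,2.
\]
Let $\phi_i(s):=\min(1,2^{i-1}e^{-s})$. In stage $j$ we have $\phi_j\in(\frac14,\frac12]$, $\phi_{j-1}=\phi_j/2$, $\phi_{j+1}=2\phi_j$, and $\phi_i=1$ for $i\ge j+2$. Put $x_k:=\phi_j(g_{j,k})=2/(5+k)$.

The nominal input $v_i^*$ equals $0$ on $[(i-1)h,\,g_{i+1,2}]+Nh\Z$ and $1$ elsewhere. This defines $w^*$. Its filters $\mu_i^*(s)$ and $\nu_i^*(s)$ are geometric series, with computable rational values whenever $e^s$ is rational.

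If $\hat v$ is obtained from an input $v$ by replacing its values before a time $t_0$ by $1$, then for $t\ge t_0$
\begin{equation}\label{eq:cut}
\mu(t)=\hat\mu(t)-(1-\mu(t_0))e^{-(t-t_0)},\qquad
\nu(t)=\hat\nu(t)-(1-\nu(t_0))e^{-2(t-t_0)}.
\end{equation}
We call the subtracted terms \emph{residuals}. For $v_i^*$ and $t_0=g_{i+1-N,2}$, we have $\hat\mu=\phi_i$ and $\hat\nu=\phi_i^2$ up to time $g_{i+1,2}$. If $t$ is in stage $j$ and $i\le j+N/2$, then $t-t_0\ge(N/2-2)h$. The residuals and their derivatives are then $O(\lambda/N)$.

\medskip
\emph{The guards.} For $s$ in stage $j$ define the nonnegative affine functions of the filters
\[
Q_s:=q_{j,\phi_j(s)}+q_{j+1,\phi_{j+1}(s)}+\sum_{i=j+2}^{j+N/2}(1-\mu_i),\qquad
\widetilde Q_s:=Q_s+\eta\,q_{j-1,\phi_{j-1}(s)}.
\]
Choose finitely many points $s$ of stage $0$, with $e^s$ rational and at distance at least $\rho/20$ from the gates. Choose them so that every point of the stage at distance at least $\rho/10$ from the gates is within $\rho^3$ of one of them. For each of these points and each of their translates by $h\Z$, take the \emph{guide guard} of phase $s$,
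\[
V:=\rho^4-Q_s.
\]
For each gate $g=g_{j,k}$ take the \emph{gate guards} of phase $g$,
\begin{equation}\label{eq:gate}
V:=\pm\rho\big(\mu_j-\mu_j^*(g)\big)+\eta^2\ell-\big(\widetilde Q_g-\widetilde Q_g^*\big).
\end{equation}
Here both signs are included, $\widetilde Q_g^*$ is the nominal value of $\widetilde Q_g$ at time $g$, and
\[
\ell=\begin{cases}
\text{any function of $\mathcal C_j$, evaluated at $\xi$},&k=0,\\
\mu_{j-1}-\mu_{j-1}^*(g),&k=1,\\
\mu_{j-1}^*(g)-\mu_{j-1},&k=2.
\end{cases}
\]
For every guard, $\bar a$ is the nominal value of $\alpha^\top\mu$ at the time equal to its phase. The guards are rational and repeat when the phase increases by $Nh$. So there are finitely many of them, and their phases are defined modulo $Nh$.

\begin{lemma}\label{lem:a}
Proposition~\ref{prop:clock}(a) holds.
\end{lemma}

\begin{proof}
Given a run, choose the data input so that $\xi(g_{j,0})=\xi_j$. For $t$ and $s$ in stage $j$, the nominal value of $Q_s$ at time $t$ is, up to residuals,
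\[
5\big(\phi_j(t)-\phi_j(s)\big)^2\le\tfrac54(t-s)^2.
\]
If $t$ is at distance at least $\rho/10$ from the gates, some guide guard is therefore at least $\rho^4-\frac54\rho^6-O(\lambda)\ge0$.

Suppose that $|t-g|\le\rho/10$ for a gate $g$. In \eqref{eq:gate} choose the sign of $g-t$, and an $\ell$ that is nonnegative at time $g$. The functions $\ell$ and $q_{j-1,\phi_{j-1}(g)}$ are $O(1)$-Lipschitz in time, and $|\dot\phi_j|\ge1/4$ in stage $j$. Hence
\[
V(t)\ge|t-g|\Big(\frac\rho4-\frac54|t-g|-O(\eta+\lambda)\Big)\ge0.\qedhere
\]
\end{proof}

From now on, fix an input satisfying the hypothesis of Proposition~\ref{prop:clock}(b). A guard is \emph{active} when $V^\varepsilon\ge0$. We use two consequences of \eqref{eq:q}, valid for any input with values in $[0,1]$ and any $\tau\ge0$:
\begin{align}
&|\mu(t-\tau)-\min(1,xe^\tau)|\le e^\tau\sqrt{q_x(t)},\label{eq:B1}\\
&0\le\mu(t)-e^{-\tau}\mu(t-\tau)\le5e^\tau q_x(t)\qquad\text{if }xe^\tau\le\tfrac9{10}.\label{eq:B2}
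\end{align}
Indeed, the part of the integral \eqref{eq:q} over $r\ge\tau$ is at least $e^{-2\tau}q_{\min(1,xe^\tau)}(t-\tau)$. Under the condition in \eqref{eq:B2}, the part over $r\le\tau$ is at least $\frac15e^{-\tau}\int_0^\tau e^{-r}v(t-r)\,dr$.

\begin{lemma}\label{lem:rough}
For each gate $g_{j,k}$ there is a time $t_{j,k}$ at which $\mu_j=\mu_j^*(g_{j,k})$ and a gate guard of phase $g_{j,k}$ is active. The difference between the times of two consecutive gates equals the difference between these gates up to $O(\rho)$.
\end{lemma}

\begin{proof}
We have $V^\varepsilon-V=O(\varepsilon N^2)=O(\lambda)$. So an active guide guard has $Q_s\le2\rho^4$. An active gate guard has $Q_g\le\rho\sqrt{Q_g}+O(\eta^2+\lambda)$. In both cases, an active guard of phase $s$ has $Q_s\le4\rho^2$.

Let $0\le\tau\le1/2$. Suppose that guards of phases $s$ and $s'$, in stages $j$ and $j'$, are active at times $t$ and $t-\tau$ respectively. Choose the representatives so that $|j-j'|\le N/2$. By \eqref{eq:B1} and the inequality $1-\mu_i(t-\tau)\le e^\tau(1-\mu_i(t))$,
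\[
\mu_i(t-\tau)=\phi_i(s-\tau)+O(\rho)\qquad\text{for } j\le i\le j+N/2.
\]
Similarly $\mu_i(t-\tau)=\phi_i(s')+O(\rho)$ for $j'\le i\le j'+N/2$. The index $i=\max(j,j')$ is in both ranges. For this index, one of $\phi_i(s-\tau)$ and $\phi_i(s')$ lies in $[1/4,5/6]$. Taking logarithms gives $s'=s-\tau+O(\rho)$.

Choose an active guard at each time in $\frac12\Z$. Lift their phases to $\R$ so that consecutive differences are $\frac12+O(\rho)$, and interpolate linearly. This gives a homeomorphism $\sigma$ of $\R$ with slopes $1+O(\rho)$. By the previous paragraph, every guard active at time $t$ has phase $\sigma(t)+O(\rho)$ modulo $Nh$.

Let $g=g_{j,k}$. Gates are more than $1/8$ away from each other and from the ends of their stage. So $\mu_j(t)=\phi_j(\sigma(t))+O(\rho)$ while $|\sigma(t)-g|\le1/10$. Since $\mu_j^*(g)=x_k+O(\lambda)$, the intermediate value theorem gives a time $t_{j,k}$ with $\mu_j(t_{j,k})=\mu_j^*(g)$ and $\sigma(t_{j,k})=g+O(\rho)$.

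A guard active at that time has phase $s=g+O(\rho)$. If it were a guide guard, we would have
\[
\rho/80\le|\phi_j(s)-x_k|\le2\rho^2+O(\lambda),
\]
which is false. So it is a gate guard of phase $g$.
\end{proof}

\begin{lemma}\label{lem:exact}
The differences $t_{j,k}-g_{j,k}$ are all equal, and $\mathcal C_j$ holds at $\xi(t_{j,0})$ for every $j$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the supremum over $j$ and $k$ of the timing errors
\[
\big|(t_{j,k}-t_{j-1,2})-(g_{j,k}-g_{j-1,2})\big|
\]
and of the state errors
\[
|\mu_{j-1}(t_{j,2})-\mu_{j-1}^*(g_{j,2})|,\qquad|\nu_{j-1}(t_{j,2})-\nu_{j-1}^*(g_{j,2})|.
\]
The timing errors are $O(\rho)$ by Lemma~\ref{lem:rough}, so $\mathcal E\le1$. We will prove that $\mathcal E=O(\lambda\mathcal E/\eta^2)$.

For each integer $i$, let $\hat v_i$ equal $1$ before $t_{i+1-N,2}$ and $v_i$ afterwards. Fix $g=g_{j,k}$ and let $j-1\le i\le j+N/2$. The elapsed time $t_{j,k}-t_{i+1-N,2}$ is a sum of at most $N$ increments. It differs from its nominal value by at most $N\mathcal E$, and also by at most $O(N\rho)$. In particular it is at least $(N/4-2)h$. So the residuals in \eqref{eq:cut} differ from the nominal residuals by $O(N2^{-N/4}\mathcal E)$. At time $t_{j,k}$ this gives
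\begin{equation}\label{eq:hat}
\begin{aligned}
\mu_i-\mu_i^*(g)&=\hat\mu_i-\phi_i(g)+O(\lambda\mathcal E/N),\\
\nu_i-\nu_i^*(g)&=\hat\nu_i-\phi_i(g)^2+O(\lambda\mathcal E/N).
\end{aligned}
\end{equation}
In particular $\hat\mu_j(t_{j,k})=x_k+O(\lambda\mathcal E)$.

Let $E_k\ge0$ be the value of $\widetilde Q_g$ on the filters of the $\hat v_i$ at time $t_{j,k}$. By \eqref{eq:hat}, $\widetilde Q_g-\widetilde Q_g^*=E_k+O(\lambda\mathcal E)$ at that time. Each $|\hat\mu_i-\phi_i(g)|$ is at most $\sqrt{E_k/\eta}$. The vector $\alpha$ of the active gate guard has entries $O(1)$ and involves only these indices $i$. Hence
\[
V^\varepsilon-V=O\big(\varepsilon N^2E_k/\eta+\lambda\mathcal E\big)\le\tfrac12E_k+O(\lambda\mathcal E).
\]
The first term of \eqref{eq:gate} vanishes at $t_{j,k}$, so activity gives
\begin{equation}\label{eq:key}
0\le E_k\le2\eta^2\ell+O(\lambda\mathcal E).
\end{equation}
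Put $d_k:=\hat\mu_{j-1}(t_{j,k})-x_k/2$. For $k=1$ and $k=2$, \eqref{eq:key} becomes
\begin{equation}\label{eq:two}
0\le E_1\le2\eta^2d_1+O(\lambda\mathcal E),\qquad 0\le E_2\le-2\eta^2d_2+O(\lambda\mathcal E).
\end{equation}

Let $\tau_k:=t_{j,2}-t_{j,k}$ and $\tau:=t_{j,2}-t_{j-1,2}$. Apply \eqref{eq:B2} at time $t_{j,2}$, to $\hat v_j$ with $x=x_2$ and to $\hat v_{j-1}$ with $x=x_2/2$. Its condition holds by Lemma~\ref{lem:rough}, and we obtain
\begin{align}
x_2&=e^{-\tau_k}x_k+O(E_2+\lambda\mathcal E)\qquad(k=0,1),\label{eq:r1}\\
\tfrac12x_2+d_2&=e^{-\tau_1}\big(\tfrac12x_1+d_1\big)+O(E_2/\eta),\label{eq:r2}\\
\tfrac12x_2+d_2&=e^{-\tau}x_2+O(E_2/\eta+\lambda\mathcal E).\label{eq:r3}
\end{align}
From \eqref{eq:r1} and \eqref{eq:r2}, $d_2=e^{-\tau_1}d_1+O(E_2/\eta+\lambda\mathcal E)$. The first inequality of \eqref{eq:two} then gives
\[
-\eta^2d_2\le O(\eta E_2+\lambda\mathcal E).
\]
The second now gives $E_2=O(\eta E_2+\lambda\mathcal E)$. Since $\eta$ is small, $E_2=O(\lambda\mathcal E)$. The last display and \eqref{eq:two} then bound $d_2$ on both sides, so $d_2=O(\lambda\mathcal E/\eta^2)$.

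By \eqref{eq:r1} and \eqref{eq:r3}, the times $\tau_0$, $\tau_1$ and $\tau$ are within $O(\lambda\mathcal E/\eta^2)$ of their nominal values. This bounds the timing errors. By the definition of $q_x$,
\[
\hat\nu_{j-1}(t_{j,2})-\tfrac14x_2^2=x_2d_2+O(E_2/\eta).
\]
With \eqref{eq:hat}, this shows that the state errors are $O(\lambda\mathcal E/\eta^2)$ too. All these bounds are uniform in $j$, so $\mathcal E=O(\lambda\mathcal E/\eta^2)$. Since $\lambda$ is small in terms of $\eta$, we conclude that $\mathcal E=0$.

This proves the first assertion. The second is \eqref{eq:key} for $k=0$.
\end{proof}

By Lemma~\ref{lem:exact}, the times $t_{j,0}$ are spaced exactly $\ln2$ apart, and the samples $\xi(t_{j,0})$ form a run. This proves Proposition~\ref{prop:clock}(b).

\end{document}
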